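# DYNAMIC PROGRAMMING RECURSIONS FOR MARKOV DECISION CHAINS NEED QUASI-POLYNOMIAL SIZE AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

We show that the linear program of a Markov decision chain cannot in general be replaced by a short dynamic programming recursion. A recursion is any fixed sequence of convex nondecreasing binary operations applied to affine functions of the rewards; it may depend arbitrarily on the transition probabilities. Consider models with $M$ state-action pairs and rewards in $[-1,1]$. In the worst case, approximating the optimal average reward within $\epsilon$ takes $M^{\Theta(\log M)}$ operations when $2^{-M}\le\epsilon\le M^{-\log^2M}$. It takes superpolynomially many as soon as $1/\epsilon$ is superpolynomial in $M$. A corresponding lower bound holds for discounted rewards.
(DYNAMIC PROGRAMMING–MARKOV; PROGRAMMING–LINEAR; COMPUTATIONAL COMPLEXITY)

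## 1. Introduction

Linear programs for the average reward criterion go back to Manne [16] and, for several recurrent classes, to Denardo and Fox [3]. Hordijk and Kallenberg [10] proved that a single program suffices for every finite model. Its numbers of variables and constraints are linear in the number of state-action pairs, however slowly the process mixes.

Successive approximation behaves differently. With discount factor $\alpha$ it may need on the order of $(1-\alpha)^{-1}$ iterations or more [15]. One may suspect that the recursion has merely been chosen badly. Knowing the transition probabilities, we could reorder the updates, eliminate or add states, smooth the maxima, or pass to an equivalent model with a shorter horizon, as is done under recurrence conditions in [5]. For deterministic transitions the suspicion is correct: the optimal average reward is the best mean reward of a short reachable closed walk, and a recursion of polynomial size finds it exactly. Can the program of [10] always be replaced in this way? We prove that it cannot, and we determine the size of the best recursion at high accuracy, up to a constant in the exponent.

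Earlier lower bounds for successive approximation concern a particular algorithm [4], [15], or iterations of the given Bellman operator under a span condition, for fewer steps than there are states [7], [14]. Lower bounds for arbitrary recursions are known for combinatorial problems; see Jerrum and Snir [11] and Jukna and Seiwert [12]. Closest to our setting are Hertrich and Stargalla [9], who obtain exponential bounds for such problems when multiplication by positive scalars is allowed, and Hertrich and Loho [8], who show that a function without a small linear program has no small recursion of maxima and nonnegative combinations. The latter argument is unavailable here, because a small linear program exists. We know of no earlier superpolynomial bound for arbitrary recursions approximating the value of a Markov decision chain.

Several ideas are borrowed. Replacing each object by many copies is modelled on the lifting method of Raz and McKenzie [17]. Our marking game is a numerical relative of the game of Atserias and Dalmau [2]. The use of slacks follows Yannakakis [19], and evaluation at negative unit vectors occurs in [8]. The upper bound uses Doob's transform, a separation of scales in the spirit of Freidlin and Wentzell [6], and averaging over the order of elimination, a device used for Laplacian systems in [13].

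§2 contains the definitions and a summary. In §3.1 we reduce the lower bound to a game on a Markov chain, in §3.2 we analyze that game, and in §3.3 we draw the conclusions. The upper bound is proved in §4.

## 2. Preliminaries

### 2.1 *The Model*

There is a finite state space $E$, and each state $i$ has a finite action set $A(i)$. We take these sets to be disjoint, so that an action $a$ determines its state $i(a)$. The total number of actions is $M\ge2$. Action $a$ earns $r_a$ and leads to $j$ with probability $p_{aj}$. The probabilities are fixed, and the reward vector $r$ ranges over the *cube* $[-1,1]^M$. We write $\phi_i(r)$ for the optimal average reward and $v_i^\alpha(r)$ for the optimal total discounted reward from state $i$. Unit vectors are denoted by $e_a$, and logarithms have base 2.

By Theorem 6 of [10], $\phi$ is the smallest vector for which some $u$ satisfies

$$\phi_i\ge\sum_jp_{aj}\phi_j,\qquad \phi_i+u_i\ge r_a+\sum_jp_{aj}u_j,\qquad a\in A(i),\ i\in E.$$

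The *diameter* of a model is the maximum, over $i$ and $j$, of the least expected time in which $j$ can be reached from $i$. If it is finite, the model is *communicating*. The first inequalities then force $\phi$ to be constant, and duality gives

$$\phi(r)=\max\Big\{r\cdot x\ \Big|\ Bx=0,\ \sum_ax_a=1,\ x\ge0\Big\},\qquad B_{ja}=p_{aj}-\delta_{i(a)j}. \tag{1}$$

DEFINITION. A *recursion* of *size* $S$ is a sequence $V_1,\dots,V_S$ of functions of $r$, called *lines*. Each line is either an *input*, that is, an arbitrary affine function of $r$, or an *operation*

$$V_s=\Gamma_s(V_{s'},V_{s''}),\qquad s',s''<s,$$

where $\Gamma_s:\mathbf R^2\to\mathbf R$ is convex and nondecreasing in both arguments. The recursion *approximates* a function $F$ *within* $\epsilon$ if $|V_S-F|\le\epsilon$ on the cube.

The recursion may depend in any way on the transition probabilities, the initial state and $\epsilon$. The work of finding it is not counted.

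Maxima, nonnegative linear combinations and $\log(2^x+2^y)$ are permitted operations. Hence the definition covers value iteration with any fixed schedule of updates, its entropy-smoothed versions, and input-convex networks [1] with size measured by connections. It also covers backward induction in any finite-horizon model whose rewards are affine in $r$.

### 2.2 *Review of the Main Results*

Here $c$ and $C$ are positive absolute constants and $M$ is large. The lower bounds refer to the worst communicating model with at most $M$ actions.

(i) If $M^{-\log M/\log\log M}\le\epsilon\le M^{-C}$, then approximating $\phi$ within $\epsilon$ requires size $\epsilon^{-c}$.

(ii) If $\epsilon\le M^{-\log^2M}$, it requires size $M^{c\log M}$.

(iii) If $M^C\le(1-\alpha)^{-1}\le M^{\log M/\log\log M}$, then approximating $v_i^\alpha$ within 1 requires size $(1-\alpha)^{-c}$. So in this range ordinary value iteration is optimal among recursions, up to a polynomial.

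(iv) In every model, multichain or not, size $(M\log(2/\epsilon))^{O(\log M)}$ suffices to approximate $\phi_i$ within $\epsilon\le\frac12$. Thus (ii) is sharp, apart from $c$, for $\epsilon\ge2^{-M}$.

## 3. Lower Bounds

### 3.1 *Relations between Recursions and a Game*

Let $P$ be an irreducible Markov chain on $n$ states in which each state $i$ has exactly two successors $i'$ and $i''$. For $K\ge2$ we define a decision model $P[K]$ with states $(i,x)$, $x\in\{1,\dots,K\}$. An action in $(i,x)$ is a pair $(x',x'')\in\{1,\dots,K\}^2$. It leads to $(i',x')$ with probability $P_{ii'}$ and to $(i'',x'')$ with probability $P_{ii''}$. This model is communicating and has $nK^3$ actions.

No vector $\psi$ satisfies

$$P_{ii'}\psi_{i'}+P_{ii''}\psi_{i''}-\psi_i\ge1 \tag{2}$$

for all $i$, as one sees by averaging with the stationary distribution. The following game measures how long this fact can be concealed.

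Player I marks and unmarks states of $P$, keeping at most $m$ marked at a time. Whenever a state $i$ is marked, player II announces a number $\psi_i\in[-H,H]$, which stands until the mark is removed. Player II loses if $i,i',i''$ are all marked and (2) fails. We call $P$ *$(m,H,T)$-resistant* if, starting with no marks, player II can survive $T$ markings.

THEOREM 1. *Let $P$ be $(15k,H,T)$-resistant, where $1\le k\le n$ and $H\ge1$, and put $M=nK^3$. If a recursion of size $S$ approximates the function $\phi$ of $P[K]$ within $\epsilon$, then*

$$S\ge\min\Big\{\frac T{15k},\ \frac{K^k}{2M^3},\ \frac1{41HM^2\epsilon}\Big\}. \tag{3}$$

PROOF. Suppose that $S$ is smaller than the first two numbers in (3). We attach vectors to the lines and choose a policy in general position with respect to them. Two propositions then show that the recursion assembles the frequencies of this policy from pieces involving few states. Finally we apply the strategy of player II to these pieces.

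Let $B_w$ be the row of $B$ belonging to a state $w$ of $P[K]$. It is a point of the cube. For a function $F$ on the cube, define the vector $\Delta F$ by

$$(\Delta F)(w)=F(B_w)-F(0)+\sum_aB_{wa}\,[F(-e_a)-F(0)].$$

The map $\Delta$ is linear and vanishes on affine functions. Put $b_s=\Delta V_s$.

For an operation $s$, let $\mathcal C_s$ be the cone of nonnegative vectors in the span of $(1,\dots,1)$ and the three vectors $(V_l(-e_a))_a$, $l=s,s',s''$. This span has dimension at most 4. Hence $\mathcal C_s$ has at most $M^3$ extreme rays, and each of its elements is a sum of at most four vectors on such rays. Fix a generator of each ray.

For $t\in\{1,\dots,K\}^n$, call the states $(i,t_i)$ *used*, and likewise the action $(t_{i'},t_{i''})$ in $(i,t_i)$. If $t$ is uniformly distributed, then $k$ given states, or $k$ given actions, are all used with probability at most $K^{-k}$. Order the coordinates of each $b_s$ and each generator by decreasing absolute value. There are at most $2SM^3<K^k$ such vectors, so we can fix $t$ such that

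$$\text{each of these vectors has an unused coordinate among its first }k. \tag{4}$$

Let $z$ assign the stationary probability of $i$ under $P$ to the used action in $(i,t_i)$, and zero to unused actions. Then $z$ is feasible in (1).

PROPOSITION 1. *There are numbers $\gamma_{sl}\ge0$, which vanish unless $s$ is an operation and $l\in\{s',s''\}$, and vectors $y_s$ and $\eta_s$ with the following properties. We have $y_s\in\mathcal C_s$ for operations, $y_s=0$ and $\eta_s=0$ for inputs, and*

$$b_s-\sum_l\gamma_{sl}b_l=By_s+\eta_s. \tag{5}$$

*If $\Lambda_S=1$ and $\Lambda_l=\sum_s\Lambda_s\gamma_{sl}$ for $l<S$, then for all $a$ and $w$*

$$\Big|\sum_s\Lambda_sy_s(a)-z_a\Big|\le4\epsilon,\qquad\sum_s\Lambda_s|\eta_s(w)|\le5M\epsilon. \tag{6}$$

PROOF. By (1), $V_S(r)-z\cdot r\ge-\epsilon$ on the cube. We eliminate the operations from this inequality in decreasing order of $s$. When $s$ is reached, the left side equals $\Lambda_s\Gamma_s(V_{s'},V_{s''})$ plus a convex function of $r$.

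On the relevant compact set, $\Gamma_s$ is the maximum of a compact convex family of its affine minorants, all with nonnegative slopes. All lines are convex in $r$. By the minimax theorem [18], one minorant can be substituted for $\Gamma_s$ so that the inequality remains true on the whole cube. Write the substituted expression as $c_s+\sum_l\gamma_{sl}V_l$, and put

$$\sigma_s=V_s-c_s-\sum_l\gamma_{sl}V_l\ge0.$$

For inputs put $\sigma_s=0$.

In the end $V_S$ has been replaced by the affine function $\ell=V_S-\sum_s\Lambda_s\sigma_s$. The affine function $\ell(r)-z\cdot r$ is at least $-\epsilon$ on the cube and at most $\epsilon$ at the origin. It is therefore at most $3\epsilon$ on the cube.

By (1), $\phi$ vanishes at $0$ and at each $B_w$. It also vanishes at each $-e_a$, because $a$ is unused for some choice of $t$. At all these points, therefore,

$$\Big|\sum_s\Lambda_s\sigma_s(r)+z\cdot r\Big|\le4\epsilon. \tag{7}$$

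Put

$$y_s(a)=\sigma_s(-e_a),\qquad\eta_s(w)=\sigma_s(B_w)-\Big(1+\sum_aB_{wa}\Big)\sigma_s(0).$$

Both sides of (5) equal $\Delta\sigma_s$. The first part of (6) is (7) at $-e_a$. Since $z\cdot B_w=0$ and $\sigma_s\ge0$, (7) also gives $\sum_s\Lambda_s|\eta_s(w)|\le4(M+2)\epsilon\le5M\epsilon$.

PROPOSITION 2. *There are vectors $\tilde b_s$, supported on at most $k$ used states, and $\tilde y_s\ge0$, supported on at most $4k$ used actions, both zero for inputs, such that $\zeta_s=\tilde b_s-\sum_l\gamma_{sl}\tilde b_l-B\tilde y_s$ satisfies*

$$\sum_s\Lambda_s\|\zeta_s\|_1\le33SM^2\epsilon,\qquad\sum_s\Lambda_s\|\tilde y_s\|_1\ge1-5M^2\epsilon,\qquad\|\tilde b_S\|_1\le3M^2\epsilon.$$

PROOF. Let $Q=I+\gamma+\gamma^2+\cdots$, a finite sum. By (5), $b_s=\sum_lQ_{sl}(By_l+\eta_l)$. Moreover $\Lambda_l=Q_{Sl}\ge\Lambda_sQ_{sl}$, since the right side counts only the paths from $S$ to $l$ that pass through $s$. If $w$ is unused, then $B_{wa}=0$ for all used $a$. So (6) gives

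$$\Lambda_s|b_s(w)|\le\sum_l\Lambda_l\,|(By_l+\eta_l)(w)|\le10M\epsilon,\qquad w\text{ unused}.$$

To *truncate* a vector in (4), keep the coordinates preceding its first unused one and replace the others by zero. Let $\tilde b_s$ be the truncation of $b_s$. Then $\Lambda_s\|b_s-\tilde b_s\|_1\le10M^2\epsilon$.

Write $y_s$ as a nonnegative combination of at most four generators, and truncate these to obtain $\tilde y_s$. Then $\|y_s-\tilde y_s\|_1\le M\sum_{a\text{ unused}}y_s(a)$. By (6),

$$\sum_s\Lambda_s\|y_s-\tilde y_s\|_1\le4M^2\epsilon.$$

The second assertion follows from this and (6). The columns of $B$ have norm at most 2, so (5) yields

$$\sum_s\Lambda_s\|\zeta_s\|_1\le5M^2\epsilon+8M^2\epsilon+2\sum_s\Lambda_s\|b_s-\tilde b_s\|_1\le33SM^2\epsilon.$$

Finally, $|V_S|\le\epsilon$ at every point occurring in $\Delta$. Hence $|b_S(w)|\le2(M+1)\epsilon$, which gives the third assertion.

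We return to Theorem 1. Identify the used states with the states of $P$, and let $W_s$ be the support of $\tilde b_s$. Consider the positions $\psi$ with marked set $W_s$ from which player II can survive $15k(s-1)$ further markings. Such positions exist, since $T\ge15kS$. Let $g_s$ be the infimum of $\psi\cdot\tilde b_s$ over them.

Let $s$ be an operation and take such a position. Player I now marks the remaining states of $W_{s'}$ and $W_{s''}$, and the states $i,i',i''$ belonging to each action in the support of $\tilde y_s$. At most $15k$ states are then marked. Let player II follow a surviving strategy.

The extended $\psi$ satisfies $\psi\cdot B\tilde y_s\ge\|\tilde y_s\|_1$ by (2). Its restrictions to $W_{s'}$ and $W_{s''}$ compete in the definitions of $g_{s'}$ and $g_{s''}$, because player I could now remove the other marks. Consequently

$$g_s\ge\sum_l\gamma_{sl}g_l+\|\tilde y_s\|_1-H\|\zeta_s\|_1.$$

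For inputs both sides are zero. Multiply by $\Lambda_s$ and add. Every $g_l$ with $l<S$ cancels, and Proposition 2 gives

$$3HM^2\epsilon\ge g_S\ge1-5M^2\epsilon-33HSM^2\epsilon.$$

Hence $41HSM^2\epsilon\ge1$. Q.E.D.

### 3.2 *Resistant Chains*

Consider *words* $u\in(\mathbf Z/q\mathbf Z)^d$. Arrange the $L=d(q-1)$ pairs $\nu=(j,x)$, with $1\le j\le d$ and $x\in\mathbf Z/q\mathbf Z$ nonzero, in a cyclic list. The chain $P(q,d,R)$ has the $n=Lq^d$ states $(u,\nu)$. From $(u,\nu)$ with $\nu=(j,x)$, it moves to $(u+xe_j,\nu+1)$ with probability $R^{-j}$ and to $(u,\nu+1)$ otherwise. The chain is irreducible and doubly stochastic.

THEOREM 2. *Let $R\ge16L^2$. The chain $P(q,d,R)$ is $(m,R^{d+2},T)$-resistant in each of the following cases:*

a. *$q=4m$, $d=2m$ and $T=\lfloor R/(2L)\rfloor^m$.*

b. *$q=2$, $d=8m$ and $T=\lfloor R/4\rfloor$.*

PROOF. We first pass to a game on words, and then give a strategy for each case.

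In the *word game*, player I marks and unmarks words, keeping at most $m$ marked. When $u$ is marked, player II announces a height $h(u)\in[0,R^{d+1}]$ and numbers $\beta_\nu(u)\in[-4,4]$. These must satisfy

$$\sum_\nu\beta_\nu(u)\ge2, \tag{8}$$

$$h(u+xe_j)-h(u)\ge\beta_{(j,x)}(u)R^j\quad\text{whenever both words are marked}. \tag{9}$$

A strategy in this game gives one on the chain. Regard a word as marked while one of its states is marked. Let $\bar\beta(u)$ be the mean of the $\beta_\nu(u)$, and announce

$$\psi(u,\nu)=L\Big[h(u)+\sum_{\mu<\nu}\big(\bar\beta(u)-\beta_\mu(u)\big)\Big].$$

The inner sum is at most $8L$ in absolute value, so $|\psi|\le R^{d+2}$. The sum over a full cycle is zero. Hence, when $(u,\nu)$ and its successors are marked, the left side of (2) is at least

$$L\big[\bar\beta(u)-\beta_\nu(u)+R^{-j}\big(\beta_\nu(u)R^j-16L\big)\big]\ge2-16L^2/R\ge1.$$

It therefore suffices to survive $T$ markings in the word game.

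PROPOSITION 3. *Player II can do so in case* a.

PROOF. Put $\rho=\lfloor R/(2L)\rfloor$. A *block of rank $j$* consists of all words with prescribed letters in positions $j+1,\dots,d$. For $j\ge1$ it has $q$ children of rank $j-1$. Let $C_j(u)$ be the block of rank $j$ containing $u$. A block is *occupied* if it contains a marked word, and *empty* otherwise.

Player II keeps a counter $c(C)$ for each block and a label $l(C)$ for each block of rank less than $d$. Each block is either open or closed. An empty block is always open, has counter zero, and has the current counter of its parent as its label. The label of a block does not change while the block is occupied, and a closed block stays closed until it is empty.

When $u$ is marked, player II announces

$$h(u)=\sum_{j=1}^dl(C_{j-1}(u))R^j. \tag{10}$$

If all blocks containing $u$ are open, player II then closes $\{u\}$. Each time a block is closed, the counter of its parent is raised by 1. The parent is closed in turn if its counter now equals $\rho$, or exceeds the label of one of its occupied children by 3.

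The counter of a closed block does not change. So all labels lie in $[0,\rho]$, and every child $C'$ of a block $C$ satisfies

$$0\le c(C)-l(C')\le3.$$

This difference is 0 if $C'$ is empty and at least 1 if $C'$ is closed.

After the closings, player II announces, for $\nu=(j,x)$,

$$\beta_\nu(u)=l\big(C_{j-1}(u+xe_j)\big)-l\big(C_{j-1}(u)\big)-2\rho/R.$$

While $u$ is marked, (10) remains valid and the labels of the children of $C_j(u)$ cannot decrease. In (10), the terms above $j$ agree for $u$ and $u+xe_j$, and the terms below $j$ sum to at most $2\rho R^{j-1}$. This proves (9). The bounds on $h$ and $\beta$ are immediate.

Suppose that the block of rank $d$ was open when $u$ was marked. After the closings, $u$ lies in a closed block of smaller rank. The label difference in $\beta_\nu(u)$ is at least 1 for the empty siblings of that block, at least 0 for other empty blocks, and at least $-3$ for occupied blocks. The blocks $C_{j-1}(u+xe_j)$ are disjoint and do not contain $u$, so at most $m-1$ of them are occupied. Thus

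$$\sum_\nu\beta_\nu(u)\ge(q-1)-4(m-1)-2\rho L/R\ge2.$$

It remains to show that the block of rank $d$ is not closed before marking number $\rho^m$. By the *life* belonging to a closing we mean the time from the last moment at which the block became occupied up to that closing. We claim:

*If a block of rank $j$ never holds more than $\mu$ marks during a life, then at least $\rho^{j-\mu}$ markings occur in it during that life.*

This is clear for $j=0$. Let $j\ge1$. If the block is closed because its counter reaches $\rho$, then its life contains $\rho$ lives of children. These involve disjoint sets of markings, and induction gives $\rho\cdot\rho^{j-1-\mu}$ markings.

Otherwise some child $C_0$ has been occupied throughout the last three closings of children. At least two of these concern children other than $C_0$. Let $I_1$ and $I_2$ be the corresponding lives, with $I_1$ starting first. Both end after $C_0$ became occupied. At every moment of $I_2$, therefore, either $C_0$ is occupied or $I_1$ is in progress, necessarily in a different child. So the child belonging to $I_2$ holds at most $\mu-1$ marks during $I_2$, and induction gives $\rho^{(j-1)-(\mu-1)}$ markings.

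The claim with $j=2m$ and $\mu=m$ completes the proof.

PROPOSITION 4. *Player II can do so in case* b.

PROOF. Let $\operatorname{lev}(u,w)$ be the highest position in which the words $u\ne w$ differ. When $w$ is marked, let $J(w)$ be the set of levels $\operatorname{lev}(v,w)$ of the other marked words $v$. If there are none, announce $h(w)=0$. Otherwise choose a marked $u$ for which $j=\operatorname{lev}(u,w)$ is least, and announce $h(w)=h(u)+R^j$. For each $i$ put

$$\beta_{(i,1)}(w)=\begin{cases}-\tfrac32,&i\in J(w),\\ \ \ \tfrac12,&i\notin J(w).\end{cases}$$

These numbers sum to at least $d/2-2m\ge2$, and all heights lie in $[0,TR^d]$.

We claim that after $\tau\le T$ markings, any marked words $v\ne w$ with $i=\operatorname{lev}(v,w)$ satisfy

$$|h(w)-h(v)|\le(1+2\tau/R)R^i,\qquad h(w)-h(v)\ge R^i/2\ \text{ if }i\notin J(v). \tag{11}$$

Since $2\tau/R\le\frac12$, this implies (9).

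Let $w$ be the new word, with $u$ and $j$ as above, and let $v$ be another marked word. If $i=j$, then $u$ and $v$ agree in all positions from $j$ on, because the alphabet is binary. By induction, $h(w)-h(v)$ differs from $R^j$ by at most $2R^{j-1}$. If $i>j$, then $\operatorname{lev}(v,u)=i$, and $h(w)-h(v)$ exceeds $h(u)-h(v)$ by $R^j\le R^{i-1}$. In both cases (11) follows. With $v$ and $w$ exchanged, the second assertion is vacuous because $i\in J(w)$.

This proves the proposition, and with it Theorem 2. Q.E.D.

### 3.3 *Average and Discounted Reward*

THEOREM 3. *There is a constant $c>0$ such that the following holds for all sufficiently large $M$ and all $0<\epsilon\le M^{-208}$. There is a communicating model with at most $M$ actions, two successors per action and diameter at most $1/(3\epsilon)$, for which every recursion approximating $\phi$ within $\epsilon$ has size at least*

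$$\min\{1/\epsilon,\ M^{\log M/\log\log M}\}^c.$$

*If $\epsilon\le M^{-\log^2M}$, this bound can be replaced by $M^{c\log M}$.*

PROOF. Let $K=\lfloor M^{1/4}\rfloor$. We use $P[K]$, where $P$ is a chain of Theorem 2 with $m=15k$, and we put $H=R^{d+2}$. In both cases below we shall have $n\le K\le R$, so there are at most $K^4\le M$ actions.

For the first bound take case a, with $R=K$ and

$$k=\Big\lfloor\min\Big\{\frac{\log(1/\epsilon)}{8\log M},\ \frac{c_1\log M}{\log\log M}\Big\}\Big\rfloor.$$

Since $n\le8m^2(4m)^{2m}$, a small constant $c_1$ ensures $n\le K$. For large $M$ we have $k\ge26$, $R\ge16L^2$ and $T\ge K^{m/2}$. Also $H=K^{30k+2}$ and $\epsilon\le K^{-32k}$. The three numbers in (3) are then at least $K^k$, $K^{k-12}/2$ and $K^{2k-10}/41$. Each is at least $K^{k/2}$, which gives the bound.

For the second bound take case b, with $k=\lfloor c_2\log M\rfloor$ and $R=K^{2k}$. Here $n=120k\cdot2^{120k}\le K$ for a small constant $c_2\le1/9$. Now $H=K^{2k(120k+2)}$ and $\epsilon\le K^{-324k^2}$. Again all three numbers in (3) are at least $K^{k/2}$ for large $M$.

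It remains to bound the diameter. The stationary distribution of $P$ is uniform, so a transition $i\to j$ has mean recurrence time $n/P_{ij}\le nR^d$. This also bounds the expected time to reach $j$ from $i$. Any state, including the initial one, can be reached by between 1 and $n$ transitions, and the controller can always select the desired copy. Hence the diameter is at most $n^2R^d\le H$. Since the third number in (3) exceeds 1, we have $H\le1/(3\epsilon)$. Q.E.D.

THEOREM 4. *In the models of Theorem 3, let $\alpha=1-\epsilon^2$ and let $i$ be any state. The same lower bounds hold for every recursion that approximates $v_i^\alpha$ within 1.*

PROOF. Let $D$ be the diameter. Steering from one state to another in $\tau$ steps loses at most $\tau$ in rewards and at most $\tau$ through discounting. Hence $|v_j^\alpha-v_i^\alpha|\le2D$ for all $j$.

If $x$ is feasible in (1), the discounted optimality equation gives

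$$r\cdot x\le(1-\alpha)\sum_ax_av^\alpha_{i(a)},$$

with equality when $x$ is stationary for a discount optimal policy. Therefore $|(1-\alpha)v_i^\alpha-\phi|\le2D(1-\alpha)$. Multiplying the last line of the recursion by $1-\alpha$, we obtain a recursion of the same size that approximates $\phi$ within $(1+2D)\epsilon^2\le\epsilon$. Q.E.D.

## 4. An Upper Bound

THEOREM 5. *Consider any model with $M$ actions, a state $i$, and $0<\epsilon\le\frac12$. Then $\phi_i$ can be approximated within $\epsilon$ by a recursion of size $(M\log(2/\epsilon))^{O(\log M)}$. The recursion is backward induction in a decision model with horizon $M^{O(1)}\log(2/\epsilon)$ and terminal rewards linear in $r$. The same holds for $(1-\alpha)v_i^\alpha$ for each $\alpha\in(0,1)$. All implied constants are absolute.*

PROOF. We first pass to an absorption problem. Proposition 5 removes its extremely small probabilities. We then list a family of auxiliary moves, and Proposition 6 shows that every policy can be carried out quickly with them.

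Both $\phi_i$ and $(1-\alpha)v_i^\alpha$ are maxima of linear functions indexed by the pure stationary policies. The coefficients for the latter converge to those for the former as $\alpha\uparrow1$. The convergence is thus uniform on the cube, and it suffices to treat the discounted case.

A *network* is a directed graph with three kinds of nodes: terminals, choice nodes, and chance nodes having two outgoing arcs with positive probabilities. We require that every policy reaches a terminal with probability 1. For terminal rewards $r$ in $[-1,1]$, let $v_j(r)$ be the optimal expected terminal reward from node $j$.

Represent each state by a choice node. Represent each action $a$ by a string of chance nodes, leading with probability $1-\alpha$ to a terminal with reward $r_a$ and with probability $\alpha p_{aj}$ to state $j$. Then $v_i=(1-\alpha)v_i^\alpha$. Let $n=O(M^2)$ bound the numbers of nodes and arcs.

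PROPOSITION 5. *The probabilities of the network can be changed so that all are at least $(\epsilon/n)^{O(n)}$, while no $v_j(r)$ changes by more than $\epsilon/2$.*

PROOF. Add nodes $o'$ and $o$, an arc from $o'$ to $o$, arcs from all terminals to $o'$, and arcs from $o$ to all original nodes. The graph is now strongly connected. Let $m=O(n)$ be its number of arcs.

A *flow* is a nonnegative circulation that equals 1 on $(o',o)$ and divides at chance nodes in the prescribed proportions. Flows are the expected arc counts of stationary policies with arbitrary initial distributions, and they form a polytope. Let $\bar F$ be the average of $m$ flows, one maximizing each coordinate. Then $\bar F>0$, and $F\le m\bar F$ for every flow $F$.

Put $\theta=\epsilon/(12m)$ and $Z=8m^2/\theta^3$. Sort the numbers $\bar F_e$, and divide the list into groups wherever the ratio of neighbours exceeds $Z$. Multiply each group by a factor so that these ratios become exactly $Z$, using the factor 1 for the group of $(o',o)$. Let $\kappa_e$ be the factor of arc $e$, and put $\bar G_e=\kappa_e\bar F_e$. At each chance node take new probabilities proportional to $\bar G$. They are at least $Z^{-m}/2$.

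*Claim.* If $F$ is an old flow with $\theta\le F_e/\bar F_e\le1/\theta$ for all $e$, then there is a new flow $G$ with $|G_e/(\kappa_eF_e)-1|\le\theta$ for all $e$. The same holds with old and new interchanged, and with $\bar G$ and $1/\kappa$ in place of $\bar F$ and $\kappa$.

Indeed, $\kappa F$ divides at chance nodes in the new proportions. Consider a cut, and an arc $e^*$ of the highest group that crosses it. For both $F$ and $\kappa F$, the crossing arcs of lower groups carry in total at most $\delta=m/(\theta^2Z)$ times the amount on $e^*$. Since $F$ is balanced, the amounts of $\kappa F$ crossing in the two directions have ratio at most $(1+\delta)/(1-\delta)$.

The Markov chain with transition probabilities proportional to $\kappa F$ has a stationary circulation $G_e=\rho_j\kappa_eF_e$, where $j$ is the tail of $e$ and $\rho_{o'}=1$. Order the nodes by $\rho_j$ and cut between two neighbours in this order. Since $G$ is balanced, their $\rho$-values have ratio at most $(1+\delta)/(1-\delta)$. As $\delta=\theta/(8m)$, every $\rho_j$ is within $\theta$ of 1. The argument is symmetric in old and new, so the claim follows.

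Let $G^0$ be the image of $\bar F$ under the claim. Every new flow $G$ satisfies $G\le8m\bar G$. For suppose $\omega=\max_eG_e/\bar G_e>8m$. The mixture of $G$ and $G^0$ with weight $4m/\omega$ on $G$ has all its ratios to $\bar G$ in $[\frac14,4m+2]$, and one of them is at least $4m$. Its image would violate $F\le m\bar F$.

Now take any old flow, mix it with $\bar F$ using weight $2\theta$ on the latter, and apply the claim. The resulting new flow differs from the given one by at most $3\theta$ on each added arc. This is because such an arc either has $\kappa_e=1$, or lies in a lower group, where $\bar F_e,\bar G_e\le1/Z$. The same works from new to old, with $G^0$ in place of $\bar F$. The added arcs record the initial and terminal distributions, so the optimal values differ by at most $6m\theta=\epsilon/2$.

From now on we use the new probabilities. Let $\lambda$ be the $n$th power of the smallest of them, so that $\log(1/\lambda)=O(n^2\log(n/\epsilon))$. Put

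$$T=24n(n+1)^{258},\qquad\eta=1/(2T).$$

Let $\mathcal H$ consist of 0 and the powers of $1+\eta$ in $[\lambda,1]$.

A *point* is a vector $\mu$, indexed by the nodes, whose coordinates sum to 1; they may be negative. Let $\mathcal K$ be the cone generated by the vectors $\pi-e_j$, where $\pi$ is the distribution of the next node after a possible move from $j$. A *rule* leads from a point $\mu$ to points $\nu_1,\nu_2$ with probabilities $p_1,p_2$, subject to

$$p_1\nu_1+p_2\nu_2-\mu\in\mathcal K.$$

Branches of probability zero are omitted. The moves of the network are the rules of *generation* 0.

Take a rule of generation $g$, a node $s$, and $h,h_1,h_2\in\mathcal H$, where $h_k=0$ is allowed only if $\nu_k=e_s$. Write $\mu^{(h)}=e_s+(\mu-e_s)/h$ and $\tilde h=p_1h_1+p_2h_2$. Each of the following, whenever its points and probabilities are well defined, is a rule of generation $g+1$:

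$$\begin{aligned}
\mu&\to\mu^{(h)}\text{ with probability }h,\text{ otherwise to }e_s;\\
\mu^{(h)}&\to\mu^{(\tilde h)}\text{ with probability }\tilde h/h,\text{ otherwise to }e_s;\\
\mu^{(\tilde h)}&\to\nu_k^{(h_k)}\text{ with probability }p_kh_k/\tilde h,\quad k=1,2.
\end{aligned}\tag{12}$$

Indeed, the expected displacement is zero in the first two, and is $(p_1\nu_1+p_2\nu_2-\mu)/\tilde h$ in the third. Let $\mathcal R$ be the set of rules of generation at most $\log T$. Then

$$|\mathcal R|\le n(1+3n|\mathcal H|^3)^{\log T}=(n\log(2/\epsilon))^{O(\log n)}.$$

PROPOSITION 6. *For every pure stationary policy $f$ there is a finite Markov chain with the following properties. Its states carry points and include the nodes $j$, carrying $e_j$. The terminals are absorbing, and every other state moves by a rule of $\mathcal R$. From each node the terminal distribution is that of $f$. From each state the expected absorption time is at most $T$.*

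PROOF. Start with the chain of $f$, and treat the nonterminal nodes one at a time. Let $U$ consist of the terminals and the untreated nodes, and let $A$ consist of all other states. Let $Q$ be the transition matrix restricted to $A$, and put $G=(I-Q)^{-1}$. We maintain three properties:

1. Untreated nodes keep their original moves.
2. The set $U$ is reached with probability 1, and from each node the entrance distribution in $U$ is that of $f$.
3. The weight $W=\sum_{j\in A}2^{g(j)}G_{jj}$ is at most $T$, where $g(j)$ is the generation of the rule at $j$.

To treat a node $s$, let $q_j$ be the probability of entering $U$ at $s$ from $j\in A$. Let $b_j$ be the one-step probability from $j$ to $U\setminus\{s\}$, and put $u_j=1-q_j+\lambda$. Then $Qu+b\le u$. By optional stopping, the probability of reaching $k$ from $j$ before $U$ is at most $u_j/u_k$. So $G_{jk}u_k\le G_{kk}u_j$, and $Gu\le Tu$. Therefore $\hat h=2(u+Gu/T)$ satisfies

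$$2u\le\hat h\le4u,\qquad Q\hat h+b\le(1-\eta)\hat h.$$

Round $\hat h_j$ up to a power of $1+\eta$, and let $h_j$ be the smaller of the result and 1. Put $h_s=0$, and $h=1$ on $U\setminus\{s\}$. With $p_{jk}$ denoting the current transition probabilities, we have for $j\in A$

$$h_j\in\mathcal H,\qquad\tilde h_j:=\sum_kp_{jk}h_k\le h_j\le6u_j,\qquad h_j=1\ \text{ if }q_j\le\tfrac12.$$

For each $j\in A$ with $h_j<1$, add states $j'$ and $j''$, and give $j,j',j''$ the three rules (12), in that order. The successors of $j''$ are the states $k'$ belonging to the old successors $k$ of $j$. Here $k'=k''=k$ when $h_k=1$, and $j''$ is omitted when $\tilde h_j=0$. Replace the move at $s$ by the third rule in (12); the point $e_s$ is unchanged by this. All other moves remain.

Put $H_j=\tilde h_j$ if $0<h_j<1$, and $H_j=1$ if $h_j=1$. From an old state $j\ne s$, the new chain arrives at $j''$ with probability $H_j$ and otherwise goes to $s$. Observed at the doubly primed states until it enters $U$, it moves from $j''$ to $k''$ with probability $p_{jk}H_k/H_j$. These factors telescope along paths. Hence the entrance distribution in $U$ from every old state is unchanged, and the expected number of visits to $j''$ from $j''$ before $U$ is $G_{jj}$. For $j$ and $j'$ the corresponding number is at most $1+G_{jj}\le2G_{jj}$, since every return passes through $j''$.

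Let $\omega$ be the old probability of going from $s$ to $U\setminus\{s\}$ without returning to $s$. By properties 1 and 2 it is the same as under $f$. There is a simple path from $s$ to a terminal, so $\omega\ge\lambda$. The new move at $s$ divides the probability of each such entrance by

$$\sum_kp_{sk}h_k\le6(\omega+\lambda)\le12\omega.$$

So property 2 holds for $U\setminus\{s\}$, and the expected number of visits to $s$ before that set is reached is at most 12.

Now remove $s$ from $U$. If a state enters $U$ at $s$ with probability $q$, this multiplies its expected number of visits to itself by at most $1+12q$. Thus the contribution to $W$ of a state with $h_j=1$ grows by a factor of at most $1+12q_j$. If $h_j<1$, then $q_j>\frac12$, and $j,j',j''$ together contribute at most $2\cdot5\cdot13\le1+258q_j$ times the old contribution of $j$. The node $s$ contributes at most 24.

Suppose that $t$ nonterminal nodes were untreated. For each $j$, the numbers $q_j$ belonging to the $t$ choices of $s$ sum to at most 1. So some choice of $s$ gives a new weight of at most $(1+258/t)W+24$. Starting from $W=0$ and always choosing so, we keep

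$$W\le24n\prod_{t=1}^n(1+258/t)\le T.$$

In the end $U$ is the set of terminals. Since $G_{jj}\ge1$, all generations are at most $\log T$. The expected absorption time from $j$ is $\sum_kG_{jk}\le\sum_kG_{kk}\le T$.

We can now complete the proof of Theorem 5. Retain those points $\mu$ occurring in $\mathcal R$ for which some probability distribution $\xi_\mu$ on the terminals satisfies $\xi_\mu-\mu\in\mathcal K$, and retain the rules among them. Take $\xi_\mu=\mu$ for the terminals themselves. Every point in a chain of Proposition 6 is retained, because its expected total displacement lies in $\mathcal K$. Define

$$V^0(\mu)=\xi_\mu\cdot r,\qquad V^{\tau+1}(\mu)=\max\Big\{\xi_\mu\cdot r,\ \max\big[p_1V^\tau(\nu_1)+p_2V^\tau(\nu_2)\big]\Big\},$$

where the inner maximum runs over the retained rules leaving $\mu$.

The vector $v(r)$ is superharmonic, so its product with every element of $\mathcal K$ is nonpositive. By induction, $-1\le V^\tau(\mu)\le\mu\cdot v(r)$.

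Conversely, follow the chain of Proposition 6 for an optimal policy. In any $2T$ steps it is absorbed with probability at least $\frac12$. Hence

$$V^\tau(e_i)\ge v_i(r)-2\cdot2^{-\lfloor\tau/(2T)\rfloor}.$$

For $\tau=2T\lceil\log(4/\epsilon)\rceil$ the error is at most $\epsilon/2$, and Proposition 5 accounts for another $\epsilon/2$. The recursion has $O(\tau|\mathcal R|)$ lines. Q.E.D.

REMARKS. 1. Theorems 3 and 4 concern recursions as defined in §2.1, not algorithms in general. They do not cover methods that subtract computed values, or that select a linear system after inspecting the rewards, as policy iteration and the simplex method do.

2. Theorem 5 is included to show that the exponent $\log M$ is the right one. Its constants are far too large for computation.

3. Theorem 1 cannot give a bound above $1/\epsilon$. Whether size polynomial in $M$ and $1/\epsilon$ always suffices for the average reward is left open.
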